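# Stop-Loss Distributional Reinforcement Learning: A Classification of Stable Optimality Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning (DistrRL) estimates the law of the return rather than its mean. In control, its greedy operator is discontinuous and may have no fixed point. One-step DistrRL restores contractivity, but forgets all randomness after the first transition. In this paper, we determine when this loss is necessary and what can replace it. In the $p$-Wasserstein metrics with $p>1$ it is necessary: the one-step operator is the only $\gamma$-contraction that extends value iteration. In a stop-loss metric it is not. We construct a one-parameter family of $\gamma$-contractions whose means follow value iteration exactly. Once the parameter exceeds an explicit finite threshold, their fixed point is the *full* optimal return distribution whenever that distribution is unique. Our main theorem is the converse. Every continuous distributional backup whose output depends only on the set of achievable return laws is, up to the sign of the rewards, either a member of this family or the supremum for stochastic dominance. We also derive a categorical algorithm that converges almost surely in both evaluation and control, however many optimal policies there are.

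## 1 Introduction

Value-based reinforcement learning (RL) rests on two contractions: the Bellman operator, which evaluates a policy, and the Bellman optimality operator, which solves the control task. Distributional RL (DistrRL) replaces expected returns by return distributions (Bellemare et al., 2017). The first contraction survives this change and the second does not. The difficulty lies in one operation, the maximum over actions. DistrRL implements it by selecting a distribution with the largest mean, and this selection jumps whenever two means cross.

**Related work.** Bellemare et al. (2017) showed that the greedy operator is not a contraction and may lack a fixed point. Under ties, even the second moments of its iterates can oscillate (arXiv:2612.18265). Three remedies are known.

- Rowland et al. (2018) prove that categorical DistrRL (CDRL) converges when the optimal policy is unique.
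- Jhaveri et al. (2025) obtain convergent iterates by entropy regularization, and recover an optimal return distribution as the temperature vanishes.
- Achab et al. (2023) ask whether DistrRL can be reformulated so that evaluation and control are both contractive. Their one-step operator achieves this by replacing the next-state distribution with a Dirac mass. It learns the law of $r+\gamma V^*(X_1)$, which is not the law of the return.

Our construction borrows from two other sources. Dynamic programming with a threshold added to the state is classical in risk-sensitive control (White, 1993; Bäuerle and Ott, 2011; Pires et al., 2025), and our operators take that form after a linear change of coordinates. The stop-loss distance comes from risk theory (Rachev and Rüschendorf, 1990), and the member $\lambda=0$ of our family is the known supremum for the increasing convex order (Müller and Scarsini, 2006). Earlier classification theorems in DistrRL concern finitely many statistics (Rowland et al., 2019) or a scalar objective (Marthe et al., 2023).

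This leaves a basic question open: *what are all the stable ways of taking a maximum of return distributions?* We answer it for distributions with bounded support, under a consistency requirement that the scalar maximum also satisfies.

**Contributions.**

- We define optimality operators $\mathcal T_\lambda$, $\lambda\ge0$, that are $\gamma$-contractions on full return distributions and have exact means. A finite $\lambda$ already gives the exact optimal return distribution when it is unique (Propositions 3.1 and 3.2).
- We show that this is impossible in Wasserstein metrics. For $p>1$, the one-step operator is the only option (Theorem 3.3).
- We classify all continuous and consistent distributional backups, with no assumption on their means (Theorem 4.1). Those that solve the control task are exactly the $\mathcal T_\lambda$.
- We give a categorical algorithm that converges almost surely without uniqueness of the optimal policy (Theorem 5.1).

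Section 2 gives the background. Section 3 introduces the operators, Section 4 states the classification, and Section 5 treats the algorithm. The proofs are in the appendices.

**Notations.** Let $\mathscr P_b$ be the set of probability measures on $\mathbb R$ with bounded support. We write $\langle u,\nu\rangle=\int u\,d\nu$, $m(\nu)$ for the mean, $F_\nu$ for the CDF, and $z_+=\max(z,0)$. The pushforward of $\nu$ by $g$ is $g_\#\nu$, and $f_{r,\gamma}(z)=r+\gamma z$. The Wasserstein distances are $W_p$, and the Cramér distance is $\ell_2(\nu,\nu')=\|F_\nu-F_{\nu'}\|_{L^2}$. A bar over a distance denotes its maximum over state-action pairs. A sequence *converges in* $\mathscr P_b$ if it converges weakly and its supports lie in a common bounded interval.

## 2 Background on distributional reinforcement learning

### 2.1 Markov decision process

An MDP has finite state and action sets $\mathcal X,\mathcal A$, a kernel $P$, rewards $r(x,a,x')$ and a discount factor $\gamma\in(0,1)$. Policies may be randomized and history-dependent, except that a policy under evaluation is stationary. The return of $\pi$ from $(X_0,A_0)=(x,a)$ is
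$$Z^\pi(x,a)=\sum_{t\ge0}\gamma^t\, r(X_t,A_t,X_{t+1}).$$
The function $Q^*=\sup_\pi\mathbb E Z^\pi$ is the unique fixed point of
$$(TQ)(x,a)=\sum_{x'}P(x'|x,a)\big[r(x,a,x')+\gamma\max_{a'}Q(x',a')\big].$$
Put $V^*(x)=\max_aQ^*(x,a)$. A policy is *optimal* if it only chooses actions with $Q^*(x,a)=V^*(x)$. Let $\Delta$ be the smallest *positive* value of $V^*(x)-Q^*(x,a)$, with $\Delta=\infty$ if there is none. Thus $\Delta>0$ even when there are ties.

### 2.2 The distributional Bellman operator

For $\mu\in\mathscr P_b^{\mathcal X\times\mathcal A}$, the evaluation operator is
$$(\mathcal T^\pi\mu)^{(x,a)}=\sum_{x',a'}P(x'|x,a)\,\pi(a'|x')\,(f_{r(x,a,x'),\gamma})_\#\mu^{(x',a')}.$$

**Projected operators.** Fix atoms $z_1<\dots<z_K$. For $z\in[z_k,z_{k+1}]$, the Cramér projection $\Pi_{\mathcal C}\delta_z$ is the law on $\{z_k,z_{k+1}\}$ with mean $z$. It extends linearly to all laws on $[z_1,z_K]$.

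### 2.3 Instability of distributional control

The greedy and one-step operators have a common form.

**Definition 2.1 (Rule).** A *rule* $M$ maps each finite list $\nu_1,\dots,\nu_n\in\mathscr P_b$ to an element of $\mathscr P_b$. Its operator is
$$(\mathcal T_M\mu)^{(x,a)}=\sum_{x'}P(x'|x,a)\,(f_{r(x,a,x'),\gamma})_\#\,M\big((\mu^{(x',a')})_{a'\in\mathcal A}\big).$$
The rule is *mean-optimal* if $M(\nu_1,\dots,\nu_n)$ always has mean $m^*=\max_im(\nu_i)$. It is *continuous* if, for each $n$, it preserves convergence in $\mathscr P_b$.

Under a mean-optimal rule, the means follow value iteration. The greedy rule returns an input with mean $m^*$, and is discontinuous. The one-step rule returns $\delta_{m^*}$. It is continuous, but it discards the distribution even when there is only one action.

## 3 Stop-loss distributional operators

### 3.1 Formal definitions

The *stop-loss transform* of $\nu$ is $S_\nu(c)=\int(z-c)_+\,d\nu(z)$. A function $S$ is the transform of a law on $[\alpha,\beta]$ with mean $m$ if and only if it is convex, equals $m-c$ for $c\le\alpha$, and vanishes for $c\ge\beta$. That law is $S''$.

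**Definition 3.1 (Stop-loss optimality operator).** For $\lambda\ge0$, let $M_\lambda(\nu_1,\dots,\nu_n)$ be the law with stop-loss transform
$$S(c)=\max_{1\le i\le n}\Big\{S_{\nu_i}(c)-\lambda\big(m^*-m(\nu_i)\big)\Big\}.$$
We write $\mathcal T_\lambda=\mathcal T_{M_\lambda}$.

Suppose the inputs are supported in $[\alpha,\beta]$. Then $S$ is convex, equals $m^*-c$ for $c\le\alpha$, and vanishes for $c\ge\beta$. Hence $M_\lambda$ is a well-defined mean-optimal rule whose output is supported in $[\alpha,\beta]$. Moreover, $M_\lambda(\nu,\dots,\nu)=\nu$.

**Definition 3.2 (Stop-loss metric).** Put
$$G_\nu(c)=S_\nu(c)+\lambda\,m(\nu),\qquad d_\lambda(\nu,\nu')=\sup_{c\in\mathbb R}|G_\nu(c)-G_{\nu'}(c)|.$$

**Example 3.3.** (a) Let $\nu_1=\delta_\varepsilon$ and $\nu_2=\frac12\delta_{-1}+\frac12\delta_1$. The greedy rule jumps from $\nu_2$ to $\nu_1$ at $\varepsilon=0$. The rule $M_\lambda$ agrees with it for $\varepsilon<0$ and for $\varepsilon\ge1/(1+2\lambda)$. In between, the two atoms slide together:
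$$M_\lambda(\nu_1,\nu_2)=\tfrac12\delta_{-1+2(1+\lambda)\varepsilon}+\tfrac12\delta_{1-2\lambda\varepsilon}.$$

(b) The laws $\frac23\delta_{-1}+\frac13\delta_2$ and $\frac13\delta_{-2}+\frac23\delta_1$ both have mean zero. On $[-1,1]$ their transforms are $(2-c)/3$ and $(2-2c)/3$. For every $\lambda$, the output is uniform on $\{-2,0,2\}$.

### 3.2 Main properties

Evaluation and control are contractive in the same metric.

**Proposition 3.1 (Contractivity).** *Let $\lambda\ge0$.*

1. *We have $\frac12\ell_2^2\le d_\lambda\le(1+\lambda)W_1$. For laws on an interval of length $D$, we also have $W_1^2\le2D\,d_\lambda$.*
2. *The operators $\mathcal T^\pi$ and $\mathcal T_\lambda$ are $\gamma$-contractions in $\overline d_\lambda$.*
3. *On laws supported in $[z_1,z_K]$, the projection $\Pi_{\mathcal C}$ is nonexpansive in $d_\lambda$.*

Recall that $\nu$ is below $\nu'$ in the *convex order* if their means agree and $S_\nu\le S_{\nu'}$.

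**Proposition 3.2 (Fixed points).** *Let $D=(\max r-\min r)/(1-\gamma)$.*

1. *The operator $\mathcal T_\lambda$ has a unique fixed point $\eta_\lambda$. Its means are $Q^*$, and*
$$S_{\eta_\lambda^{(x,a)}}(c)=\sup_\pi\Big\{\mathbb E\big(Z^\pi(x,a)-c\big)_+-\lambda\big(Q^*(x,a)-\mathbb EZ^\pi(x,a)\big)\Big\}.$$
2. *If $\lambda\ge D/(4\Delta)$, then $\eta_\lambda^{(x,a)}$ is the least upper bound, in the convex order, of the laws of $Z^\pi(x,a)$ over optimal policies $\pi$. In particular, if these laws coincide, then $\eta_\lambda^{(x,a)}$ is their common law.*

| | Greedy | One-step | Stop-loss, $\lambda\ge D/(4\Delta)$ |
|---|---|---|---|
| $\gamma$-contraction | no | in $\overline W_p$ | in $\overline d_\lambda$ |
| Fixed point, unique $\pi^*$ | law of $Z^{\pi^*}$ | law of $r+\gamma V^*(X_1)$ | law of $Z^{\pi^*}$ |
| Fixed point, ties | may not exist | law of $r+\gamma V^*(X_1)$ | supremum of the optimal laws |

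*Table 1: Three distributional optimality operators.*

The change of metric is essential. Let $V_\mu(x)=\max_am(\mu^{(x,a)})$, and let $\delta_V$ be the collection whose entry at $(x,a)$ is $\delta_{V(x)}$.

**Theorem 3.3 (Wasserstein rigidity).**

1. *Fix any MDP with $|\mathcal A|\ge2$, and let $1<p\le\infty$. Let $\mathcal O$ be any $\gamma$-contraction of $(\mathscr P_b^{\mathcal X\times\mathcal A},\overline W_p)$ such that $m(\mathcal O\mu)=T\,m(\mu)$ for all $\mu$. Then $\mathcal O\mu=\mathcal O\delta_{V_\mu}$ for all $\mu$. Hence, if $\mathcal O$ agrees with the greedy operator on the collections $\delta_V$, it is the one-step operator.*
2. *Consider the MDP with one state, two actions and zero rewards. No mean-optimal rule with $M(\nu,\nu)=\nu$ for all $\nu$ makes $\mathcal T_M$ a $\gamma$-contraction in $\overline W_1$.*

## 4 Classification of distributional optimality operators

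The rules $M_\lambda$ may look like one choice among many. We now show that they are forced.

### 4.1 Formal definitions

A *problem* consists of an MDP, a starting pair $(x,a)$, a horizon $N\ge0$, and terminal laws $\mu\in\mathscr P_b^{\mathcal X\times\mathcal A}$. Its *achievable set* $\mathcal R_N(x,a)$ is the set of laws, over all policies, of
$$\sum_{t<N}\gamma^t\,r(X_t,A_t,X_{t+1})+\gamma^NY,$$
where $Y$ has law $\mu^{(X_N,A_N)}$ given the trajectory.

**Definition 4.1 (Consistency).** A rule $M$ is *consistent* if any two problems with the same achievable set give the same output $(\mathcal T_M^N\mu)^{(x,a)}$. The two problems may have different MDPs, discount factors and horizons.

Scalar value iteration has this property, since it returns the largest mean in the achievable set. Consistency says that the answer does not depend on how the problem is encoded. For instance, duplicating an action or splitting a decision into two stages changes nothing. This is a form of the consequentialism of Hammond (1988). Comparison with $N=0$ shows that if only one return law is achievable, a consistent rule outputs that law.

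Let $M_{\rm st}(\nu_1,\dots,\nu_n)$ be the law with CDF $\min_iF_{\nu_i}$, which is the supremum for stochastic dominance. The *reflection* of a rule is obtained by applying $z\mapsto-z$ to its inputs and to its output. It turns maximization into minimization.

### 4.2 Main result

**Theorem 4.1 (Classification).** *A rule is continuous and consistent if and only if it, or its reflection, is $M_{\rm st}$ or $M_\lambda$ for some $\lambda\in[0,\infty)$.*

*In particular, the continuous, consistent and mean-optimal rules are exactly the rules $M_\lambda$.*

The hypotheses of the first statement mention no order, no utility and no mean. Three consequences follow for continuous consistent rules.

- **The expected return is singled out.** Except for $M_{\rm st}$ and its reflection, every such rule maximizes or minimizes the mean exactly.
- **Continuity implies contractivity.** Every such rule that is mean-optimal gives a $\gamma$-contraction, by Proposition 3.1.
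- **Ties have only one resolution.** When the input means agree, every such mean-optimal rule returns the supremum in the convex order. By Example 3.3(b), it cannot in general select or mix the tied actions. Nor can it favor the less risky one.

Neither hypothesis can be dropped. Selecting the input whose sequence of moments is lexicographically largest is consistent and mean-optimal, but discontinuous. Translating every input to mean $m^*$ and mixing them uniformly is continuous and mean-optimal, but it changes when an action is duplicated.

## 5 Stop-loss DistrRL algorithms

### 5.1 Stop-loss CDRL

Algorithm 1 is the stochastic approximation of $\Pi_{\mathcal C}\mathcal T^\pi$ or $\Pi_{\mathcal C}\mathcal T_\lambda$.

> **Algorithm 1: Tabular stop-loss CDRL (one update)**
>
> **Input:** laws $\eta_t^{(x,a)}$ on $\{z_1,\dots,z_K\}$ and a transition $(x_t,a_t,r_t,x_{t+1})$.
>
> 1. For evaluation, set $\nu\leftarrow\sum_{a'}\pi(a'|x_{t+1})\,\eta_t^{(x_{t+1},a')}$. For control, set $\nu\leftarrow M_\lambda\big((\eta_t^{(x_{t+1},a')})_{a'}\big)$.
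> 2. Set $\widehat\eta\leftarrow\Pi_{\mathcal C}(f_{r_t,\gamma})_\#\nu$.
> 3. Set $\eta_{t+1}^{(x_t,a_t)}\leftarrow(1-\alpha_t(x_t,a_t))\,\eta_t^{(x_t,a_t)}+\alpha_t(x_t,a_t)\,\widehat\eta$, and keep the other entries.

The target is determined by the $K$ numbers $S_{\widehat\eta}(z_k)=\gamma S_\nu((z_k-r_t)/\gamma)$. Its probabilities are the increments of the slope of $S_{\widehat\eta}$. Using cumulative sums, an update takes $O(K|\mathcal A|)$ operations, the same order as computing the greedy action in CDRL.

### 5.2 Convergence analysis

**Assumption 5.1.**

(a) Each map $f_{r(x,a,x'),\gamma}$ sends $[z_1,z_K]$ into itself.

(b) Given the past, $x_{t+1}\sim P(\cdot|x_t,a_t)$. The stepsizes $\alpha_t(x,a)\in[0,1]$ are chosen before $x_{t+1}$ is drawn, and vanish unless $(x,a)=(x_t,a_t)$.

(c) For some constant $C$ and all $(x,a)$, almost surely $\sum_t\alpha_t(x,a)=\infty$ and $\sum_t\alpha_t(x,a)^2\le C$.

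**Theorem 5.1.** *Under Assumption 5.1, Algorithm 1 converges almost surely in $\overline W_1$.*

1. *In evaluation, the limit is the fixed point of $\Pi_{\mathcal C}\mathcal T^\pi$.*
2. *In control, for every $\lambda\ge0$, the limit is the unique fixed point $\eta_{\mathcal C}$ of $\Pi_{\mathcal C}\mathcal T_\lambda$. Its means are $Q^*$, and*
$$\overline d_\lambda(\eta_{\mathcal C},\eta_\lambda)\le\frac{\max_k(z_{k+1}-z_k)}{4(1-\gamma)}.$$
*If the optimal policy $\pi^*$ is unique and $\lambda\ge(z_K-z_1)/(4\Delta)$, then $\eta_{\mathcal C}$ is the fixed point of $\Pi_{\mathcal C}\mathcal T^{\pi^*}$.*

Part 1 is due to Rowland et al. (2018), and is included because one proof covers both tasks. Part 2 recovers their control limit under their uniqueness assumption, for large enough $\lambda$, and gives convergence for every $\lambda$ without it.

## 6 Conclusion

Distributional control can be contractive while retaining the full return distribution. This requires leaving the Wasserstein metrics, and continuity and consistency then leave exactly one free parameter. There are two costs. Exactness requires $\lambda$ to be large relative to $1/\Delta$, and under ties the fixed point is an envelope of optimal return laws, which need not be one of them. Theorem 4.1 shows that no continuous, consistent and mean-optimal rule avoids these costs. We have not studied function approximation or empirical performance. The classification for unbounded or vector-valued returns is also left open.

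## A Proof of Proposition 3.1

The map $\nu\mapsto G_\nu$ is linear, and the definitions give
$$G_{M_\lambda(\nu_1,\dots,\nu_n)}=\max_iG_{\nu_i},\qquad G_{(f_{r,\gamma})_\#\nu}(c)=\lambda r+\gamma\, G_\nu\Big(\frac{c-r}\gamma\Big).\tag{1}$$

*Part 1.* The function $z\mapsto(z-c)_++\lambda z$ is $(1+\lambda)$-Lipschitz, so $d_\lambda\le(1+\lambda)W_1$. The difference $g=G_\nu-G_{\nu'}$ has the compactly supported derivative $F_\nu-F_{\nu'}$. Integration by parts gives
$$\ell_2^2(\nu,\nu')=-\int g\,d(\nu-\nu')\le2\,d_\lambda(\nu,\nu').$$
On an interval of length $D$, the Cauchy–Schwarz inequality gives $W_1^2\le D\ell_2^2$.

*Part 2.* By (1), with $r=r(x,a,x')$,
$$G_{(\mathcal T_\lambda\mu)^{(x,a)}}(c)=\sum_{x'}P(x'|x,a)\Big[\lambda r+\gamma\max_{a'}G_{\mu^{(x',a')}}\Big(\frac{c-r}\gamma\Big)\Big].\tag{2}$$
For $\mathcal T^\pi$, the maximum is replaced by the average under $\pi(\cdot|x')$. Maxima and averages are nonexpansive in the supremum norm, which proves the claim.

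*Part 3.* The projection preserves the integral of any continuous function that is affine on each cell $[z_k,z_{k+1}]$. Hence $G_{\Pi_{\mathcal C}\nu}=G_\nu$ at the atoms and outside $[z_1,z_K]$. Between atoms, $G_{\Pi_{\mathcal C}\nu}$ is affine. Linear interpolation is nonexpansive in the supremum norm. ∎

## B Proof of Proposition 3.2

**Lemma B.1.** *Let $\mathcal G$ be a set of locally bounded Borel functions, stable under $u\mapsto u\circ f_{r,\gamma}$ for all $r,\gamma$. Suppose that $\langle u,M(\nu_1,\dots,\nu_n)\rangle=\max_i\langle u,\nu_i\rangle$ for all $u\in\mathcal G$ and all inputs. Then, in every problem,*
$$\langle u,(\mathcal T_M^N\mu)^{(x,a)}\rangle=\max_{\nu\in\mathcal R_N(x,a)}\langle u,\nu\rangle\qquad(u\in\mathcal G).$$
*The same holds if both the backup and the policies are restricted to a given nonempty set of actions in each state.*

*Proof.* We have $\mathcal R_0(x,a)=\{\mu^{(x,a)}\}$. Conditioning on the first transition gives the Minkowski sum
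$$\mathcal R_{N+1}(x,a)=\sum_{x'}P(x'|x,a)\,(f_{r(x,a,x'),\gamma})_\#\operatorname{conv}\bigcup_{a'}\mathcal R_N(x',a').$$
A linear functional is maximized separately on each summand. The claim follows by induction, applied to the functions $u\circ f_{r(x,a,x'),\gamma}$. ∎

By (1), the lemma applies to $M_\lambda$ with the functions $s[(z-c)_++\lambda z]+b$, where $s>0$ and $b,c\in\mathbb R$.

*Part 1.* Let $I=[\min r,\max r]/(1-\gamma)$. The collections of laws on $I$ form a $\mathcal T_\lambda$-invariant set, which is compact for $\overline d_\lambda$ by Proposition 3.1. Banach's theorem gives a fixed point in this set. By contractivity, it is the only fixed point, and it attracts every orbit. Its means are fixed by $T$, so they equal $Q^*$.

Apply Lemma B.1 with $\mu=\eta_\lambda$. The $N$-step return with its terminal draw differs from $Z^\pi$ by $O(\gamma^N)$, uniformly in $\pi$. Letting $N\to\infty$ gives
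$$G_{\eta_\lambda^{(x,a)}}(c)=\sup_\pi\mathbb E\big[(Z^\pi(x,a)-c)_++\lambda Z^\pi(x,a)\big].\tag{3}$$
Subtracting $\lambda Q^*(x,a)$ gives the stated formula.

*Part 2.* Let $Z\sim\nu$ have mean $m$ and take values in an interval of length $D$. Then $\mathbb E(Z-m)_+=\frac12\mathbb E|Z-m|\le D/4$. Together with Jensen's inequality, this gives
$$(m-c)_+\le S_\nu(c)\le(m-c)_++D/4.\tag{4}$$
If $a$ is suboptimal at $x$ and $a^*$ is optimal, then $\lambda\Delta\ge D/4$ implies
$$S_{\eta_\lambda^{(x,a)}}(c)-\lambda\big(V^*(x)-Q^*(x,a)\big)\le(Q^*(x,a)-c)_+\le S_{\eta_\lambda^{(x,a^*)}}(c).\tag{5}$$
So $\eta_\lambda$ is also fixed by the backup restricted to optimal actions. By the last sentence of Lemma B.1, (3) holds with the supremum taken over optimal policies. These all have mean return $Q^*(x,a)$. Hence $S_{\eta_\lambda^{(x,a)}}$ is the pointwise supremum of their stop-loss transforms, as claimed. ∎

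## C Proof of Theorem 3.3

The distance $W_p$ is the $L^p(0,1)$ distance between quantile functions, and the mean is the integral of the quantile function. Suppose that $W_p(\nu,\nu')\le m(\nu')-m(\nu)$. If $p>1$, the difference of the quantile functions must be constant, so $\nu'$ is a translate of $\nu$. If $p=1$, it must be nonnegative, so $\nu'$ stochastically dominates $\nu$.

*Part 1.* Say that $\mu$ and $\tilde\mu$ are *linked* if each state $x$ has an action $a(x)$ that is greedy for both and satisfies $\mu^{(x,a(x))}=\tilde\mu^{(x,a(x))}$.

Given linked collections, define $\xi$ by translating these common entries by $s>0$ and setting all other entries to $\delta_0$. For large $s$,
$$\overline W_p(\xi,\mu)=\overline W_p(\xi,\tilde\mu)=s,\qquad V_\xi=V_\mu+s=V_{\tilde\mu}+s.$$
Each entry of $\mathcal O\xi$ is therefore within $\gamma s$ of the corresponding entry of $\mathcal O\mu$, and its mean is larger by $\gamma s$. So $\mathcal O\xi$ is the translate of $\mathcal O\mu$ by $\gamma s$. The same holds for $\tilde\mu$, and thus $\mathcal O\mu=\mathcal O\tilde\mu$.

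Now take any $\mu$. Keep one greedy entry in each state $x$ and replace the others by $\delta_{V_\mu(x)}$. The result is linked to $\mu$. Since $|\mathcal A|\ge2$, it is also linked to $\delta_{V_\mu}$. Hence $\mathcal O\mu=\mathcal O\delta_{V_\mu}$.

*Part 2.* In this MDP, contractivity means that $M$ is nonexpansive from $\overline W_1$ to $W_1$. For $A\subseteq\{1,2,3\}$, let $\nu_A$ be uniform on the three points $2i+\mathbb I\{i\in A\}$, $i=1,2,3$. Then $m(\nu_A)=4+|A|/3$ and $W_1(\nu_A,\nu_B)=|A\triangle B|/3$.

If both inputs move by at most $1/3$ and the largest mean rises by $1/3$, then the output rises in stochastic dominance. We use this twice.

First, for $i\ne j$, the law $M(\nu_{ij},\nu_\emptyset)$ dominates $M(\nu_i,\nu_i)=\nu_i$, and likewise $\nu_j$. It therefore dominates $\nu_{ij}$. As the means agree, it equals $\nu_{ij}$.

Second, $M(\nu_1,\nu_2)$ is dominated by $M(\nu_{12},\nu_\emptyset)=\nu_{12}$ and by $M(\nu_{13},\nu_\emptyset)=\nu_{13}$. It is therefore dominated by $\nu_1$, and so equals $\nu_1$.

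Exchanging the roles of the two arguments gives $M(\nu_1,\nu_2)=\nu_2$, a contradiction. ∎

## D Proof of Theorem 4.1

In this appendix, $\mu,\nu,\rho$ denote single laws, and $\mathrm{id}$ is the function $z\mapsto z$.

**Sufficiency.** Lemma B.1 applies to $M_\lambda$, and also to $M_{\rm st}$ with the indicators of the half-lines $(c,\infty)$. In both cases the test functions determine the law, so both rules are consistent. Both keep the output within any interval that supports the inputs. Continuity of $M_\lambda$ follows from (1) and Proposition 3.1. Continuity of $M_{\rm st}$ follows from $|\min_iF_i-\min_i\tilde F_i|\le\sum_i|F_i-\tilde F_i|$. Reflection preserves continuity and consistency.

The law $M_{\rm st}(\delta_0,\frac12\delta_{-1}+\frac12\delta_1)$ has mean $\frac12$, and all the reflected rules send $(\delta_0,\delta_1)$ to $\delta_0$. So the only mean-optimal rules in the list are the $M_\lambda$.

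**Necessity.** Let $M$ be continuous and consistent, and write $\mu\vee\nu=M(\mu,\nu)$. We state five lemmas, deduce the theorem, and then prove the lemmas.

**Lemma D.1.** *The operation $\vee$ is idempotent, commutative and associative, and $M(\nu_1,\dots,\nu_n)=\nu_1\vee\dots\vee\nu_n$. It commutes with pushforward by increasing affine maps. For $t\in[0,1]$,*
$$t(\mu\vee\nu)+(1-t)\rho=\big(t\mu+(1-t)\rho\big)\vee\big(t\nu+(1-t)\rho\big).\tag{6}$$

Write $\mu\preceq\nu$ when $\mu\vee\nu=\nu$. This is a partial order whose least upper bound is $\vee$. Define
$$\mathcal U=\{u\in C(\mathbb R):\ \langle u,\mu\rangle\le\langle u,\nu\rangle\text{ whenever }\mu\preceq\nu\},$$
$$\mathcal H=\{u\in C(\mathbb R):\ \langle u,\mu\vee\nu\rangle=\max(\langle u,\mu\rangle,\langle u,\nu\rangle)\text{ for all }\mu,\nu\}\subseteq\mathcal U.$$
Both sets are stable under locally uniform limits, multiplication by positive scalars, addition of constants, and increasing affine changes of variable. The set $\mathcal U$ is also convex, so it is stable under mollification.

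By considering $(u(x+\varepsilon z)-u(x))/\varepsilon$ as $\varepsilon\downarrow0$, we obtain a *zoom principle*:

> If $u\in\mathcal U$ (respectively $\mathcal H$) has finite left and right derivatives $a$ and $a+b$ at some point, then $z\mapsto az+bz_+$ belongs to $\mathcal U$ (respectively $\mathcal H$).

Let $\mathcal E$ be the space of compactly supported signed measures of total mass zero, and let
$$\Gamma=\{s(\nu-\mu):s>0,\ \mu\preceq\nu\}.$$

**Lemma D.2.**

1. *The set $\Gamma$ is a convex cone, and $\mu\preceq\nu$ if and only if $\nu-\mu\in\Gamma$. In $\mathcal E$ ordered by $\Gamma$, the least upper bound of $0$ and $\sigma=s(\mu-\nu)$, $s>0$, is $\sigma^\oplus=s(\mu\vee\nu-\nu)$.*
2. *We have $\mu\preceq\nu$ if and only if $\langle u,\mu\rangle\le\langle u,\nu\rangle$ for all $u\in\mathcal U$.*
3. *After replacing $M$ by its reflection if necessary, $\mathrm{id}\in\mathcal U$ and every $u\in\mathcal U$ is nondecreasing.*

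We make this replacement from now on.

**Lemma D.3.** *Either $M=M_{\rm st}$, or $\mathcal H$ contains a function that is not affine.*

**Lemma D.4.** *If $\mathcal H$ contains a nonconstant function, then $\mathrm{id}\in\mathcal H$.*

**Lemma D.5.** *Every continuously differentiable function in $\mathcal H$ is affine.*

Suppose $M\ne M_{\rm st}$. By Lemmas D.3 and D.4, there is a non-affine $u\in\mathcal H$, and $M$ is mean-optimal.

We first show that $u$ is convex or concave. Let $\beta=\frac12\delta_{-1}+\frac12\delta_1$ and $\rho=\beta\vee\delta_0$, so that $m(\rho)=0$.

- If $\rho=\delta_0$, then $\beta\preceq\delta_0$. By affine invariance, every function in $\mathcal U$ is midpoint concave, hence concave.
- Otherwise $\rho$ has positive variance. Since $\delta_0\preceq\rho$, every $v\in\mathcal U$ satisfies $\int v(x+\varepsilon z)\,d\rho(z)\ge v(x)$. For smooth $v$, a Taylor expansion gives $v''\ge0$. By mollification, every function in $\mathcal U$ is convex.

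By Lemma D.5, $u$ is not $C^1$. Being convex or concave, it has distinct one-sided derivatives $a\ge0$ and $a+b$ at some point. The zoom principle and translation show that
$$z\mapsto az+b(z-c)_+\quad\text{belongs to }\mathcal H\text{ for every }c\in\mathbb R.$$
If $b<0$, this gives $S_{\mu\vee\nu}=\min(S_\mu,S_\nu)$ whenever $m(\mu)=m(\nu)$. For the two laws of Example 3.3(b), this minimum is not convex at $c=0$, which is impossible. So $b>0$. With $\lambda=a/b$ we obtain $G_{\mu\vee\nu}=\max(G_\mu,G_\nu)$. By (1) and Lemma D.1, $M=M_\lambda$. ∎

### D.1 Proof of Lemma D.1

Let $\Phi(\mathcal R)$ be the common output of the problems with achievable set $\mathcal R$. Horizon $0$ gives $\Phi(\{\nu\})=\nu$.

Take horizon $1$ and a deterministic transition to a state with terminal laws $\nu_1,\dots,\nu_n$. For every affine $f$ with slope in $(0,1)$, this gives
$$f_\#M(\nu_1,\dots,\nu_n)=\Phi\big(\operatorname{conv}\{f_\#\nu_i\}\big).$$
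Given an increasing affine $g$, choose $f$ such that $f\circ g$ also has slope in $(0,1)$. Compare the identity for $f\circ g$ and $(\nu_i)$ with the identity for $f$ and $(g_\#\nu_i)$. This shows that $M$ commutes with $g_\#$. It follows that $M(\nu_1,\dots,\nu_n)=\Phi(\operatorname{conv}\{\nu_i\})$. So $M$ is symmetric, ignores repetitions, and is idempotent.

For (6), take horizon $1$ and zero rewards. With probability $t$, move to a state with terminal laws $(\mu,\nu)$, and otherwise to a state with $(\rho,\rho)$. Up to scaling by $\gamma$, the output is the left side of (6), and the achievable set is the convex hull of the two laws on the right.

Finally, take horizon $2$, zero rewards, and a deterministic first transition to a state $y$. Let one action at $y$ lead to a state with terminal laws $(\nu_1,\dots,\nu_{n-1},\nu_{n-1})$. Let the other actions lead to a state with $(\nu_n,\dots,\nu_n)$. Up to scaling by $\gamma^2$, the achievable set is $\operatorname{conv}\{\nu_i\}$. Hence
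$$M(\nu_1,\dots,\nu_{n-1})\vee\nu_n=M(\nu_1,\dots,\nu_n).$$
Together with symmetry, this gives associativity and the formula for $M$. ∎

### D.2 Proof of Lemma D.2

Lemma D.1 makes $\mathscr P_b$ a convex semilattice (Bonchi et al., 2019), and part 1 is an instance of the embedding of such structures into vector lattices (Sokolova and Woracek, 2025). Part 2 follows the argument of Dubra et al. (2004). We give both proofs.

*Part 1.* By (6), for $t\in(0,1]$ and any $\rho$,
$$\mu\preceq\nu\iff t\mu+(1-t)\rho\preceq t\nu+(1-t)\rho.\tag{7}$$
Suppose $s(\nu-\mu)=s'(\nu'-\mu')$, and put $t=s/(s+s')$. Then $t\nu+(1-t)\mu'=t\mu+(1-t)\nu'$. Comparing this law with $t\mu+(1-t)\mu'$ through (7) shows that $\mu\preceq\nu$ if and only if $\mu'\preceq\nu'$. So $\nu-\mu\in\Gamma$ is equivalent to $\mu\preceq\nu$. Two applications of (7) and transitivity show that $\Gamma$ is stable under addition. Antisymmetry gives $\Gamma\cap-\Gamma=\{0\}$.

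The element $\sigma^\oplus$ is an upper bound of $0$ and $\sigma$. Let $\tau=s'(\rho-\rho')$ be another, with $s'>0$, and put $t=s/(s+s')$. The conditions $\tau\in\Gamma$ and $\tau-\sigma\in\Gamma$ say that $t\nu+(1-t)\rho$ is above both $t\nu+(1-t)\rho'$ and $t\mu+(1-t)\rho'$. By (6), it is above $t(\mu\vee\nu)+(1-t)\rho'$. This means that $\tau-\sigma^\oplus\in\Gamma$.

*Part 2.* The compactly supported signed measures form the dual of the Fréchet space $C(\mathbb R)$. By the Krein–Šmulian theorem (Schaefer, 1971, IV.6.4), a convex subset of this dual is weak\* closed if its intersection with each set
$$B_L=\{\sigma:\operatorname{supp}\sigma\subseteq[-L,L],\ |\sigma|(\mathbb R)\le L\}$$
is weak\* closed. Each $B_L$ is weak\* compact and metrizable.

Let $\sigma_n\in\Gamma\cap B_L$ converge to $\sigma$. Write $\sigma_n=L(\nu_n-\mu_n)$ with laws $\mu_n,\nu_n$ on $[-L,L]$, so that $\mu_n\vee\nu_n=\nu_n$. Along a subsequence, $\mu_n\to\mu$ and $\nu_n\to\nu$. Continuity of $\vee$ gives $\mu\preceq\nu$, so $\sigma\in\Gamma$. Thus $\Gamma$ is weak\* closed, and the Hahn–Banach separation theorem gives the claim.

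*Part 3.* By antisymmetry and part 2, $\mathcal U$ contains a nonconstant function, and hence a smooth nonconstant one. The zoom principle puts $\mathrm{id}$ or $-\mathrm{id}$ in $\mathcal U$. After reflection we may assume $\mathrm{id}\in\mathcal U$.

Then $\rho=\delta_0\vee\delta_1$ has mean at least $1$. For smooth $u\in\mathcal U$, the inequality $\int u(x+\varepsilon z)\,d\rho(z)\ge u(x)$ gives $u'(x)\ge0$ as $\varepsilon\downarrow0$. Mollification extends monotonicity to all of $\mathcal U$. ∎

By parts 2 and 3, $\mu\preceq\nu$ whenever $\nu$ stochastically dominates $\mu$.

### D.3 Proof of Lemma D.3

Each $u\in\mathcal U$ defines a positive Stieltjes measure $du$. Let $\mathcal W$ be the closure of $\{du:u\in\mathcal U\}$ among positive Radon measures on $\mathbb R$, in the vague topology, which is metrizable on this set. Then $\mathcal W$ is a convex cone, stable under pushforward by increasing affine maps.

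*Case 1: some $w\in\mathcal W$ has an atom, at $x$.* The pushforwards of $w$ by $z\mapsto c+n(z-x)$ converge to $w(\{x\})\delta_c$. So $\delta_c\in\mathcal W$ for every $c$. There are thus $u_n\in\mathcal U$ converging to $\mathbb I\{z>c\}$ at every $z\ne c$, boundedly on compact sets.

Consequently $\mu\preceq\nu$ implies $F_\nu(c)\le F_\mu(c)$ at every $c$ that is an atom of neither law, and then at every $c$ by right continuity. So $\preceq$ is stochastic dominance, and $M=M_{\rm st}$.

*Case 2: every $w\in\mathcal W$ is atomless.* Vague convergence to an atomless measure implies locally uniform convergence of the primitives vanishing at $0$. Hence $\mathcal W=\{du:u\in\mathcal U\}$.

By antisymmetry, $\mathcal U$ contains a non-affine function $u_0$. Choose a continuous $\varphi>0$ with $\int\varphi\,du_0\le1$. The set
$$\mathcal W_\varphi=\Big\{w\in\mathcal W:\int\varphi\,dw\le1\Big\}$$
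is convex and vaguely compact, and it contains $du_0$. By the Krein–Milman theorem, it has an extreme point $du$ that is not a multiple of Lebesgue measure. In particular, $u$ is not affine.

If $du=w_1+w_2$ with nonzero $w_i\in\mathcal W$, rescale each $w_i$ to have the same $\varphi$-integral as $du$. This writes $du$ as a convex combination within $\mathcal W_\varphi$. So both $w_i$ are multiples of $du$.

We now show that $u\in\mathcal H$, by the standard argument that an extreme positive functional preserves suprema. Fix $\sigma\in\mathcal E$. By Lemma D.2, the functional $q(\tau)=\langle u,\tau^\oplus\rangle$ is sublinear on $\mathcal E$. The Hahn–Banach theorem gives a linear $\ell\le q$ with $\ell(\sigma)=q(\sigma)$. For $\tau\in\Gamma$ we have $q(\tau)=\langle u,\tau\rangle$ and $q(-\tau)=0$, so
$$0\le\ell(\tau)\le\langle u,\tau\rangle\qquad(\tau\in\Gamma).\tag{8}$$
Put $v(x)=\ell(\delta_x-\delta_0)$. For $x<y$, (8) gives $0\le v(y)-v(x)\le u(y)-u(x)$. So $v$ is continuous.

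Given $\mu$, let $\mu^-$ and $\mu^+$ be its roundings down and up to the grid $\varepsilon\mathbb Z$. Then $\mu^-\preceq\mu\preceq\mu^+$, and therefore
$$\langle v,\mu^-\rangle\le\ell(\mu-\delta_0)\le\langle v,\mu^+\rangle.$$
Letting $\varepsilon\downarrow0$ gives $\ell=\langle v,\cdot\rangle$ on $\mathcal E$.

By (8), both $v$ and $u-v$ belong to $\mathcal U$. Hence $dv=t\,du$ for some $t\in[0,1]$, and
$$\langle u,\sigma^\oplus\rangle=\ell(\sigma)=t\langle u,\sigma\rangle\le\langle u,\sigma\rangle_+.$$
The reverse inequality holds because $u\in\mathcal U$. Taking $\sigma=\mu-\nu$ shows that $u\in\mathcal H$. ∎

### D.4 Proof of Lemma D.4

Let $u\in\mathcal H$ be nonconstant. By the zoom principle, it suffices to find a point where $u$ has a finite positive derivative. This is not automatic, because a continuous monotone function can be singular.

There is a constant $L\ge1$ such that $\mu\vee\delta_0$ is supported in $[-L,L]$ for every law $\mu$ on $[-1,1]$. Otherwise, compactness would give a convergent sequence of such laws whose outputs have no common bounded support, contradicting continuity. By affine invariance,
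$$\operatorname{supp}\mu\subseteq[x-\varepsilon,x+\varepsilon]\ \Longrightarrow\ \operatorname{supp}(\mu\vee\delta_x)\subseteq[x-L\varepsilon,x+L\varepsilon].\tag{9}$$

Call a point $x$ *rigid* if both of the following hold:

- $u(x-h)<u(x)<u(x+h)$ for all $h>0$;
- for some neighborhood of $x$, the only law $\rho$ supported there with $\delta_x\preceq\rho$ and $\langle u,\rho\rangle=u(x)$ is $\delta_x$.

*Step 1: a rigid point suffices.* Let $x$ be rigid, and put
$$A(h)=u(x+h)-u(x),\qquad B(k)=u(x)-u(x-k).$$
For $h,k>0$, the law
$$\mu=\frac{B(k)\,\delta_{x+h}+A(h)\,\delta_{x-k}}{A(h)+B(k)}$$
satisfies $\langle u,\mu\rangle=u(x)$. Since $u\in\mathcal H$, also $\langle u,\mu\vee\delta_x\rangle=u(x)$. By (9) and rigidity, there is $\varepsilon>0$ such that $\mu\preceq\delta_x$ whenever $h,k\le\varepsilon$.

Test this relation against the function $z\mapsto u(x+s(z-x))$, which is in $\mathcal U$. We obtain
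$$B(k)A(sh)\le A(h)B(sk)\qquad(0<h,k\le\varepsilon,\ s>0).$$
For $s\le1$, the same inequality at $(sh,sk,1/s)$ is the reverse one. So equality holds, and $\chi(s)=A(sh)/A(h)$ does not depend on $h\in(0,\varepsilon]$.

On $(0,1]$, the function $\chi$ is positive, continuous and multiplicative, and it tends to $0$ at $0$. Hence $\chi(s)=s^\theta$ for some $\theta>0$. Thus $A(h)=A(\varepsilon)(h/\varepsilon)^\theta$, and $u$ has a finite positive derivative on $(x,x+\varepsilon)$.

*Step 2: suppose every $\rho\succeq\delta_0$ is supported in $[0,\infty)$.* Only countably many level sets of $u$ are nondegenerate intervals, so some level set is a single point $x$. This point satisfies the first condition of rigidity. It also satisfies the second, since any $\rho\succeq\delta_x$ is supported in $[x,\infty)$. Step 1 applies.

*Step 3: suppose some $\rho_0\succeq\delta_0$ gives positive mass to $(-\infty,0)$.* We claim that $u$ is strictly increasing on the open interval $J=\{u>\inf u\}$. If not, some level set in $J$ is a nondegenerate interval with a finite left endpoint $x$. For small $\varepsilon$ we then have $\int u(x+\varepsilon z)\,d\rho_0(z)<u(x)$, which contradicts $u\in\mathcal U$.

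If $u$ is concave on $J$, it has a finite positive derivative somewhere, and we are done.

Otherwise, there are $a<b$ in $J$ such that $u$ lies strictly below its chord $l$ at some point of $(a,b)$. This chord has positive slope. Choose $\kappa>0$ small enough that
$$\psi(z)=l(z)+\kappa(z-a)(z-b)$$
has positive derivative on $[a,b]$ and $u-\psi$ still takes a negative value there. Since $u-\psi$ vanishes at $a$ and $b$, its minimum on $[a,b]$ is attained at an interior point $x$. Hence
$$u(z)-u(x)\ge\psi'(x)(z-x)+\kappa(z-x)^2\qquad(z\in[a,b]).$$
Let $\rho\succeq\delta_x$ be supported in $[a,b]$. Since $\mathrm{id}\in\mathcal U$, we have $m(\rho)\ge x$, and so
$$\langle u,\rho\rangle-u(x)\ge\kappa\int(z-x)^2\,d\rho(z).$$
Thus $x$ is rigid, and Step 1 applies. ∎

### D.5 Proof of Lemma D.5

Let $u\in\mathcal H$ be $C^1$. For $\sigma\in\mathcal E$, the function
$$\Psi_\sigma(s,b)=\int u(sz+b)\,d\sigma(z)$$
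is $C^1$ on $(0,\infty)\times\mathbb R$. Each function $z\mapsto u(sz+b)$ belongs to $\mathcal H$, so $(\Psi_\sigma)_+=\Psi_{\sigma^\oplus}$ is also $C^1$. The gradient of $\Psi_\sigma$ must therefore vanish at every zero of $\Psi_\sigma$.

At $(s,b)=(1,0)$, this says that the functionals $\langle u',\cdot\rangle$ and $\langle zu',\cdot\rangle$ vanish on the kernel of $\langle u,\cdot\rangle$ in $\mathcal E$. Hence there are constants such that
$$u'=\alpha_1u+\beta_1,\qquad zu'=\alpha_2u+\beta_2.$$
If $u$ is not affine, the first equation gives $u(z)=ce^{\alpha_1z}+c'$ with $c\alpha_1\ne0$. The second then makes $ze^{\alpha_1z}$ a linear combination of $e^{\alpha_1z}$ and $1$, which is false. ∎

## E Proof of Theorem 5.1

We use the following case of Theorem 3 of Tsitsiklis (1994). Let $\Lambda:\mathbb R^d\to\mathbb R^d$ be a contraction in the supremum norm, and let
$$g_{t+1}(i)=g_t(i)+\alpha_t(i)\big[\Lambda(g_t)(i)-g_t(i)+\xi_t(i)\big].$$
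Suppose the stepsizes are adapted, lie in $[0,1]$ and satisfy Assumption 5.1(c). Suppose the noise $\xi_t$ is bounded and has conditional mean zero. Then $g_t$ converges almost surely to the fixed point of $\Lambda$.

We treat control. For evaluation, replace each maximum over actions by an average.

By Assumption 5.1(a) and Proposition 3.1, $\Pi_{\mathcal C}\mathcal T_\lambda$ is a $\gamma$-contraction of the compact set of categorical collections. It has a unique fixed point $\eta_{\mathcal C}$. Since $\Pi_{\mathcal C}$ preserves means, the means of $\eta_{\mathcal C}$ are $Q^*$.

For $g\in\mathbb R^K$, let $\hat g$ interpolate the points $(z_k,g_k)$ linearly, with $\hat g(c)=g_1+z_1-c$ for $c<z_1$ and $\hat g(c)=g_K$ for $c>z_K$. The map $g\mapsto\hat g$ preserves supremum distances. If $g_k=G_\nu(z_k)$ for a categorical law $\nu$, then $\hat g=G_\nu$. With $r=r(x,a,x')$, define
$$\Lambda(g)(x,a,k)=\sum_{x'}P(x'|x,a)\Big[\lambda r+\gamma\max_{a'}\hat g_{x',a'}\Big(\frac{z_k-r}\gamma\Big)\Big].$$
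This is a $\gamma$-contraction in the supremum norm. By (2), its fixed point is the vector with entries $G_{\eta_{\mathcal C}^{(x,a)}}(z_k)$.

Put $g_t(x,a,k)=G_{\eta_t^{(x,a)}}(z_k)$. By (1), Algorithm 1 updates $g_t$ as in the recursion above, with the sum over $x'$ replaced by the sample $x_{t+1}$. The resulting noise has conditional mean zero. It is bounded because all iterates are laws on $[z_1,z_K]$. Hence $\overline d_\lambda(\eta_t,\eta_{\mathcal C})\to0$ almost surely, and Proposition 3.1 gives convergence in $\overline W_1$.

Let $h=\max_k(z_{k+1}-z_k)$. Applying (4) to $\Pi_{\mathcal C}\delta_z$ and integrating over $z$ gives $d_\lambda(\Pi_{\mathcal C}\nu,\nu)\le h/4$ for every law $\nu$ on $[z_1,z_K]$. The entries of $\eta_\lambda$ are such laws, because this interval is invariant. Therefore
$$\overline d_\lambda(\eta_{\mathcal C},\eta_\lambda)\le\overline d_\lambda(\Pi_{\mathcal C}\mathcal T_\lambda\eta_{\mathcal C},\Pi_{\mathcal C}\mathcal T_\lambda\eta_\lambda)+\overline d_\lambda(\Pi_{\mathcal C}\eta_\lambda,\eta_\lambda)\le\gamma\,\overline d_\lambda(\eta_{\mathcal C},\eta_\lambda)+\frac h4,$$
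which gives the error bound.

Finally, if $\lambda\ge(z_K-z_1)/(4\Delta)$, then (5) holds for $\eta_{\mathcal C}$. When $\pi^*$ is unique, $M_\lambda$ thus returns the law of the optimal action in every state. So $\eta_{\mathcal C}=\Pi_{\mathcal C}\mathcal T^{\pi^*}\eta_{\mathcal C}$. ∎
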